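# The Value of Inference in Learning over Constrained Output

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data can be saved by training classifiers jointly under output constraints. There are $c$ binary outputs, each scored by its own linear function of an independent $d$-dimensional Gaussian input, and the constraint is arbitrary. If any learner reaches risk $R$ from $\alpha d$ examples, then independently trained classifiers followed by inference reach risk $O(R)$ from $\alpha^2\log(\alpha+2)\,d$ examples. The constant does not depend on the constraint, on $c$ or on $d$, and the exponent 2 cannot be lowered. In high dimension we obtain the exact optimal learning curve of every constraint. We use it to show that $r$ rounds of learning, with inference feedback between rounds, lower the exponent to $1+1/r$.

## 1 Introduction

Many prediction tasks require several decisions that must agree with one another. Selected phrases may not overlap, and selected edges may have to form a tree or a matching. A common design scores each decision with a local classifier and then searches for the best legal assignment.

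Punyakanok, Roth, Yih and Zimak [2005] asked when this search should also be used in training. They compared *learning plus inference* (L+I), where the classifiers are trained separately, with *inference based training* (IBT). In their experiments IBT won only when the local problems were hard and examples were plentiful. Their explanation compares two upper bounds, so it does not determine how large the advantage can be.

Later work sharpened the bounds for joint training [Daniely and Shalev-Shwartz, 2014; Cortes *et al.*, 2016] and analyzed constrained inference [Wang *et al.*, 2023]. It also gave conditions under which decomposed training is consistent or exact [Sontag *et al.*, 2010; Samdani and Roth, 2012]. The closest quantitative comparisons concern pseudolikelihood in probabilistic models [Liang and Jordan, 2008; Bradley and Guestrin, 2012; Koehler *et al.*, 2023]. Their constants depend on how strongly the outputs are coupled. We know of no earlier comparison that is uniform over constraints.

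In this paper, we give such a comparison for the synthetic model of Punyakanok *et al.* with independent Gaussian inputs. Constraints create two difficulties. They make the local labels noisy, and they can turn small score errors into a completely different output. We show that one number per output governs both what a local learner can extract and what a joint learner cannot. The amplification of errors then affects both learners alike, and cancels from the comparison.

Our learning curve has the form predicted by the replica method. For one output it goes back to Opper and Haussler [1991], with a rigorous treatment by Barbier *et al.* [2019]. Variational formulas for several classifiers on a common input appear in [Aubin *et al.*, 2018; Cornacchia *et al.*, 2022]. We give a direct proof for all constraints, which also shows that the defining equations have a unique solution.

Section 2 defines the problem and Section 3 the learning schemes. Section 4 states the results. Section 5 derives the learning curves, and Section 6 proves the comparisons.

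## 2 Background

A *problem* consists of a constraint $\mathcal C\subseteq\{0,1\}^c$ on which no output is constant, scales $\gamma_i>0$, and a function $\theta:\mathcal C\to\mathbb R$. Given local scores $g\in\mathbb R^c$, inference returns

$$y(g)=\operatorname*{argmax}_{y\in\mathcal C}\ \theta(y)+\sum_i\gamma_iy_ig_i .$$

The function $\theta$ can express biases, soft constraints and input-independent interactions of any order. Each label $y$ is returned on a convex polyhedron $V_y$ with nonempty interior, and ties have measure zero.

An example has independent inputs $x_i\sim N(0,I_d)$ and label $y(g)$, where $g_i=w_i\cdot x_i$. The problem is known and the weights $w_i$ are unknown. The loss has the form $\ell(y,y')=|\Psi(y)-\Psi(y')|^2$ for a map $\Psi$ into a Euclidean space. This includes weighted Hamming losses and the 0–1 loss on the whole output. *Risk* is expected loss on a fresh example.

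We write $\varphi,\Phi$ for the standard normal density and distribution function. The letter $K$ denotes universal constants, which may change from line to line. Constants in $O(\cdot)$ within proofs may depend on the problem.

**Thresholds.** Once $g_{-i}$ is fixed, the best label with $y_i=1$ and the best label with $y_i=0$ do not depend on $g_i$. Hence $y_i=\mathbb 1[g_i>T_i]$ for a finite threshold $T_i=T_i(g_{-i})$, and $(y_i,g_{-i})$ determines $y$. For standard Gaussian $g$, put

$$b_i=\mathbb E[y_ig_i]=\mathbb E\varphi(T_i)>0,\qquad b_i'=\mathbb E[(1+|T_i|)\varphi(T_i)].$$

For $t\ge1$ we have $b_i'\le(1+t)b_i+(1+t)\varphi(t)$. Write $L=\log(\alpha+2)$ and take $t$ to be a large multiple of $\sqrt L$. For every $\alpha>0$ this gives

$$\alpha b_i'\le\tfrac18+K\alpha\sqrt L\,b_i. \tag{1}$$

**Sensitivity.** Let $(g_i,g_i')$ be independent pairs of standard Gaussians with correlations $\rho_i$. As in the study of disorder chaos [Chatterjee, 2014], expanding $\Psi(y(g))$ in Hermite polynomials gives

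$$D(\rho):=\mathbb E\,\ell(y(g),y(g'))=\sum_{k\in\mathbb N^c}W_k\Big(1-\prod_i\rho_i^{k_i}\Big),\qquad W_k\ge0. \tag{2}$$

**Noisy scores.** For $\tau\in(0,1]^c$, let $g_i=\hat g_i+\sqrt{\tau_i}\,\xi_i$, where all $\hat g_i\sim N(0,1-\tau_i)$ and $\xi_i\sim N(0,1)$ are independent. Thus $\hat g_i$ estimates $g_i$ with residual variance $\tau_i$. Let $p_y(\hat g)=\Pr(g\in V_y\mid\hat g)$, and define

$$S_i(\hat g,y)=\partial_i\log p_y(\hat g)=\frac{\mathbb E[\xi_i\mid\hat g,y]}{\sqrt{\tau_i}},$$

$$J_i(\tau)=\mathbb E S_i^2,\qquad R(\tau)=\mathbb E\min_{y'}\sum_yp_y(\hat g)\,\ell(y,y').$$

Here $J_i$ is the Fisher information that the whole label carries about score $i$. The quantity $R$ is the best risk attainable from the estimated scores.

## 3 Learning

Figure 1 gives two algorithms. Both predict by ordinary inference on the scores $\hat w_i\cdot x_i/|\hat w_i|$.

**Learning Local Classifiers:** Our L+I scheme is the classical averaging rule [Brillinger, 1982]. Classifier $i$ sees only the pairs $(x_i,y_i)$ and knows nothing about the problem. The classifiers may use the same examples or separately annotated ones.

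**Learning Global Classifiers:** Later rounds replace the local label by the feedback $S_i$. This measures how score $i$ should move so that inference returns the correct label. For one output it is a batch form of the rule of Kinouchi and Caticha [1992].

> **(a) Without inference feedback.** From $n$ examples, set $\hat w_i=\frac1n\sum_t(y_{t,i}-\frac12)x_{t,i}$.
>
> **(b) With inference feedback.** Start from $\hat w_i=0$ and $\tau_i=1$. In each of $r$ rounds:
>
> 1. Take $\lceil\beta d\rceil$ fresh examples and compute $\hat g_{t,i}=\hat w_i\cdot x_{t,i}$.
> 2. In the first round, set $S_{t,i}=4b_i(y_{t,i}-\frac12)$ and $I_i=4b_i^2$. In later rounds, set $S_{t,i}=S_i(\hat g_t,y_t)$ and $I_i=J_i(\tau)$.
> 3. Set $1/\tau_i'=1/\tau_i+\beta I_i$, add $\delta_i=\frac{\tau_i'}d\sum_tS_{t,i}x_{t,i}$ to $\hat w_i$, and replace $\tau$ by $\tau'$.

Figure 1: The two schemes. With $r=1$, (b) makes the same predictions as (a).

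**Lemma 3.1** *Fix the problem, $r$ and $\beta$. Let $d\to\infty$ with $|w_i|\to1$. After each round of (b), both $|\hat w_i|^2$ and $\hat w_i\cdot w_i$ tend to $1-\tau_i$ in probability. The risk tends to $D(\sqrt{1-\tau})$.*

**Proof:** By induction, the law of $(\hat g,g)$ on a fresh example tends to the noisy score model. In that model,

$$\mathbb E[S_i\hat g_i]=0,\qquad \mathbb E[S_ig_i]=\tau_iI_i,\qquad \mathbb ES_i^2=I_i.$$

The feedback is Lipschitz in $\hat g$, by (4) below, so the law of large numbers applies. It gives $\delta_i\cdot\hat w_i\to0$ and $\delta_i\cdot w_i\to\beta\tau_i\tau_i'I_i=\tau_i-\tau_i'$.

The part of $\delta_i$ in the span of $w_i,\hat w_i$ therefore has limiting squared length $(\tau_i-\tau_i')^2/\tau_i$. The other coordinates of $x_{t,i}$ are independent of the feedback and contribute $\beta\tau_i'^2I_i$. These terms sum to $\tau_i-\tau_i'$, which completes the induction. ∎

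## 4 Claims

We compare these schemes with all learners that see the full examples, including every form of IBT. The first result holds at every finite size.

**Theorem 4.1** *Let $d\ge2$, and let the $w_i$ be independent and uniform on the unit sphere. Let $R^*_m$ be the least risk of any learner given $m=\alpha d\ge1$ examples. For every problem, L+I with*

$$n\ge\alpha^2\log(\alpha+2)\,d$$

*examples has risk at most $KR^*_m$.*

In particular, suppose that some method learns a family of problems to any fixed accuracy from $O(d)$ examples, however many outputs there are. Then L+I does so too.

For the remaining results, the weights are independent $N(0,I_d/d)$, the problem is fixed, and $d\to\infty$.

**Theorem 4.2** *For every problem and every $\alpha>0$, the equations*

$$1/\tau_i=1+\alpha J_i(\tau),\qquad i=1,\dots,c, \tag{3}$$

*have a unique solution $\tau^*\in(0,1]^c$. If $m/d\to\alpha$, the least mean squared error in estimating $w_i$ from $m$ examples tends to $\tau_i^*$. The least risk tends to $R(\tau^*)$.*

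**Theorem 4.3** *For every problem, $\alpha>0$ and $r\ge1$, run scheme (b) with*

$$\beta=\alpha\big(1+K\alpha\log(\alpha+2)\big)^{1/r}.$$

*It ends with $\tau_i\le2\tau_i^*$ for all $i$, and its limiting risk is at most $4R(\tau^*)$.*

Thus a single round of feedback lowers the exponent from $2$ to $3/2$. With $r=\lceil L\rceil$, a total of $K\alpha Ld$ examples suffices.

**Corollary 4.4** *Under the 0–1 loss, every problem satisfies*

$$\lim_{\alpha\to\infty}\frac{\alpha R(\tau^*)}{c}=\frac{\sqrt{2/\pi}}{\int_{\mathbb R}\omega}\approx0.442,\qquad\text{where }\ \omega(z)=\frac{\varphi(z)^2}{\Phi(z)\Phi(-z)}.$$

The optimal error is therefore asymptotically $0.442\,cd/m$, whatever the constraint. The constant is the one Opper and Haussler [1991] found for a single halfspace. Amari [1993] describes a related universality for logarithmic loss.

**Proposition 4.5** *Let $\mathcal C=\{00,11\}$, $\gamma_1=\gamma_2$ and $\theta=0$. Suppose each direction $u_i$ is learned, by any method, from $\beta d$ pairs $(x_i,y_i)$. Then every predictor based on $(u_1\cdot x_1,u_2\cdot x_2)$ has 0–1 risk at least $1/(\pi\sqrt{2+2\beta})-o(1)$.*

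By Corollary 4.4, coming within a constant factor of joint training then requires $\beta=\Omega(\alpha^2)$. So the exponent 2 is optimal for L+I.

## 5 Learning Curves

### 5.1 The Information in a Label

The first lemma uses the thresholds. The second uses the convexity of the cells.

**Lemma 5.1** *In the noisy score model, $J_i(\tau)\le4b_i'/\sqrt{\tau_i}$. The conditional entropy of $y$ given $(\hat g_i,g_{-i})$ is at most $Kb_i'\sqrt{\tau_i}$.*

**Proof:** Put $\sigma=\sqrt{\tau_i}$ and $z=(T_i-\hat g_i)/\sigma$. Given $(\hat g,g_{-i})$, the label reveals exactly whether $\xi_i>z$. By Jensen's inequality, $\tau_iJ_i\le\mathbb E\omega(z)$. The entropy in question is the expected binary entropy of $\Phi(z)$.

The usual bounds on Mills' ratio give $\omega(z)\le2(1+|z|)\varphi(z)$. They also bound this binary entropy by $K(1+|z|)\varphi(z)$. For fixed $T_i=T$, Bayes' rule gives

$$\mathbb E_{\hat g_i}[(1+|z|)\varphi(z)]=\sigma\varphi(T)\,\mathbb E\big[1+|\xi_i|\ \big|\ g_i=T\big]\le\sigma\varphi(T)(2+|T|),$$

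because $\xi_i$ given $g_i=T$ is $N(\sigma T,1-\sigma^2)$. Now average over $T_i$. ∎

**Lemma 5.2** *If $\Gamma\ge1$ and $\tau_j\le\Gamma\tau_j'$ for all $j$, then $J_i(\tau)\ge J_i(\tau')/\Gamma$ for all $i$. In particular, $J$ is nonincreasing and locally Lipschitz.*

So information degrades gradually with noise, even when the output of inference does not. A similar covariance argument is used in stochastic localization [Chen and Eldan, 2022].

**Proof:** Let $H=-\nabla^2\log p_y$ and $\Theta=\operatorname{diag}(\tau)$. A convolution of log-concave functions is log-concave [Prékopa, 1973], so $H\succeq0$. Differentiation gives $H=\Theta^{-1}-\Theta^{-1}\operatorname{Cov}(g\mid\hat g,y)\Theta^{-1}$. Hence

$$0\preceq H\preceq\Theta^{-1},\qquad H\Theta H\preceq H. \tag{4}$$

Both $p_y$ and $\partial_ip_y$ solve the heat equations $\partial_{\tau_j}=\frac12\partial_j^2$. Consequently

$$\big(\partial_{\tau_j}-\tfrac12\partial_j^2\big)\frac{(\partial_ip_y)^2}{p_y}=-p_yH_{ij}^2.$$

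Since $\hat g_j$ has variance $1-\tau_j$, we obtain $\partial_{\tau_j}J_i=-\mathbb EH_{ij}^2\le0$. Differentiation under the expectation is valid because the $k$th derivatives of $p_y$ are $O(p_y\log^{k/2}(e/p_y))$, locally uniformly in $\tau$.

Since $\sum_yp_y=1$, we also have $\mathbb EH_{ii}=J_i$. Thus (4) gives

$$\sum_j\tau_j\,|\partial_{\tau_j}J_i|\le J_i.$$

Integrate from $\tau'$ to $\max(\tau,\tau')$ along a path that is linear in the logarithms of the coordinates. Along it, $\log J_i$ falls by at most $\log\Gamma$. Finally, $J_i(\tau)\ge J_i(\max(\tau,\tau'))$. ∎

### 5.2 The Effect of One Example

Write $z=\sqrt d\,(w_1,\dots,w_c)\sim N(0,I_{cd})$. Fix $\lambda\in[0,\infty)^c$ and consider two kinds of observation:

- **(A)** a fresh labeled example;
- **(B)** the vectors $\sqrt{\lambda_j/d}\,z_j+N_j$ for $j=1,\dots,c$, with independent $N_j\sim N(0,I_d)$.

We show that they have the same effect on the posterior when $\lambda=J$. Incremental arguments of this kind appear in [Reeves and Pfister, 2019], and log-concavity is used to control posteriors in [Barbier *et al.*, 2022].

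After any such observations, the posterior $\mu$ has density $e^{-|z|^2/2}$ times a log-concave function. For such a law, every 1-Lipschitz $F$ satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2/2}$ [Ledoux, 2001]. In particular, its mean $a$ and covariance $A$ satisfy

$$A\preceq I,\qquad|\mathbb E_{\mu'}z-a|^2\le2\,\mathrm{KL}(\mu'\|\mu)\quad\text{for every law }\mu'. \tag{5}$$

Let $A_{ij}$ be the $d\times d$ blocks of $A$. Put $q_i=|a_i|^2/d$ and $\kappa_{ij}=\|A_{ij}\|_F^2/d\le1$. For fixed $\epsilon>0$, call $\mu$ *regular* if, for all $i$,

$$q_i\le1-\epsilon\quad\text{and}\quad|q_i+\operatorname{tr}A_{ii}/d-1|\le d^{-1/4}. \tag{6}$$

The second condition fails with probability $O(d^{-1/2})$, whatever the number of observations. Indeed, $q_i+\operatorname{tr}A_{ii}/d$ is a conditional expectation of $|z_i|^2/d$, which has variance $2/d$.

**Lemma 5.3** *Draw $z\sim\mu$, make one observation, and let $\Delta$ be the change in the posterior mean. Then $\mathbb E\Delta=0$ and $\mathbb E|\Delta|^4=O(1)$. Uniformly over regular $\mu$,*

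$$\mathbb E|\Delta_i|^2=\sum_j\kappa_{ij}I_j+o(1),\qquad\sup_{|e|=1}\mathbb E(e\cdot\Delta)^2=o(1),$$

*where $I=J(1-q)$ in case (A) and $I=\lambda$ in case (B).*

*In case (A), the predictive probability of $y$ is $p_y(\hat g)+o(1)$ in $L^2$, where $\tau=1-q$ and $\hat g_j=a_j\cdot x_j/\sqrt d$.*

**Proof:** Let $\zeta=z-a$. Let $x$ be an independent standard Gaussian vector, and put $\eta_j=\zeta_j\cdot x_j/\sqrt d$. In case (A), the likelihood of $y$ is $\Lambda_y=\mathbb 1[\hat g+\eta\in V_y]$. In case (B), the centered observation has density

$$\Lambda_y=\exp\sum_j\Big(\sqrt{\lambda_j}\,\eta_j-\frac{\lambda_j|\zeta_j|^2}{2d}\Big)$$

with respect to the law of $x$, and we let $y$ take a single value. In both cases, put

$$Z_y=\mathbb E_\zeta\Lambda_y,\qquad M_y=\mathbb E_\zeta[\zeta\Lambda_y].$$

The outcome $(x,y)$ has density $Z_y$, and $\Delta=M_y/Z_y$.

*Moments.* For fixed $s>0$ we have $\mathbb Ee^{s|\zeta|^2/d}=\mathbb Ee^{\sqrt{2s/d}\,\zeta\cdot x}\le\mathbb Ee^{s|x|^2/d}=O(1)$. Hence $\mathbb E\Lambda_y^4=O(1)$. By (5) and Jensen's inequality,

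$$\mathbb E|\Delta|^4\le8\sum_y\mathbb E\big[\Lambda_y\log^2\Lambda_y+Z_y\log^2Z_y\big]=O(1).$$

Also by (5), $|M_y|^2/Z_y\le2\mathbb E_\zeta\Lambda_y^2+1$. So $|M_y|^2/Z_y$ is uniformly integrable in $x$, and it suffices to find its limit in probability.

*Gaussian approximation.* Let $\mu$ be regular and put $\sigma_j=\sqrt{1-q_j}$. Let $\zeta_j^\perp$ be the part of $\zeta_j$ orthogonal to $a_j$. Put $\nu_j=\zeta_j^\perp/|\zeta_j^\perp|$ and $\xi_j=\nu_j\cdot x_j$. For each $\zeta$, the vector $\xi$ is standard Gaussian and independent of $\hat g$.

The component of $\zeta_j$ along $a_j$ has variance at most 1. The length $|\zeta_j^\perp|$ has Gaussian concentration around $(\sigma_j+o(1))\sqrt d$. Thus $\eta_j-\sigma_j\xi_j\to0$ in $L^2$. It follows that $\Lambda_y-\chi_y\to0$ in $L^2$, where, in the two cases,

$$\chi_y=\mathbb 1[\hat g+\sigma\xi\in V_y],\qquad\chi_y=\exp\sum_j\big(\sqrt{\lambda_j}\,\sigma_j\xi_j-\lambda_j\sigma_j^2/2\big).$$

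Expand in Hermite polynomials of $\xi$:

$$\chi_y=p_y(\hat g)+\sum_jh_{y,j}(\hat g)\,\xi_j+F_y(\hat g,\xi),$$

where $F_y$ has only terms of degree at least 2. In case (A), $h_{y,j}=\sigma_j\partial_jp_y$ and $h_{y,j}^2\le p_y$. In case (B), $p_y=1$ and $h_{y,j}=\sigma_j\sqrt{\lambda_j}$.

Take an independent copy $\zeta'$ and let $\varrho=\max_j|\nu_j\cdot\nu_j'|$. Concentration gives $\mathbb E\varrho^4=O(d^{-2})$, and $\mathbb E(\zeta\cdot\zeta')^2\le cd$. Given $\zeta$ and $\zeta'$, the two copies of a Hermite term of degree $k$ have correlation at most $\varrho^k$ in absolute value. Therefore

$$\mathbb E_x|\mathbb E_\zeta\chi_y-p_y|^2=O(\mathbb E\varrho)=o(1),$$

$$\mathbb E_x\big|\mathbb E_\zeta[\zeta F_y]\big|^2=O\big(\mathbb E[\,|\zeta\cdot\zeta'|\,\varrho^2]\big)=o(1).$$

The first estimate shows that $Z_y-p_y\to0$ in $L^2$.

*The linear term.* Since $A\preceq I$, every function $G$ satisfies $|\mathbb E_\zeta[\zeta G]|^2\le\mathbb E_\zeta G^2$. In computing $M_y$, we may thus replace $\Lambda_y$ by $\chi_y$, and then $\xi_j$ by $\eta_j/\sigma_j$ in the linear term. The constant term contributes zero. So, in $L^2$,

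$$M_{y,i}=\sum_j\frac{h_{y,j}(\hat g)}{\sigma_j}\,\frac{A_{ij}x_j}{\sqrt d}+o(1).$$

The product $(A_{ij}x_j)\cdot(A_{ik}x_k)/d$ has mean $\kappa_{ij}\mathbb 1[j=k]$ and variance at most $2/d$. Also, $p_y(\hat g)$ is bounded away from zero in probability. Hence, in probability,

$$\frac{|M_{y,i}|^2}{Z_y}=\sum_j\kappa_{ij}\frac{h_{y,j}^2}{\sigma_j^2p_y}+o(1),\qquad\frac{(e\cdot M_y)^2}{Z_y}=o(1).$$

Sum over $y$ and integrate over $x$. ∎

### 5.3 The Optimal Curve

**Proof of Theorem 4.2:** Iterate the map $\tau\mapsto(1/(1+\alpha J_i(\tau)))_i$ from $\tau=(1,\dots,1)$. The iterates decrease by Lemma 5.2 and stay away from zero by Lemma 5.1. Their limit solves (3).

Now let $\tau^*$ be *any* solution, and put $q^*=1-\tau^*$ and $\lambda=J(\tau^*)$. Experiment $t$ consists of $t$ observations of type (A) and $m-t$ of type (B). In experiment 0 the posterior is Gaussian, and

$$q_i\to\frac{\alpha\lambda_i}{1+\alpha\lambda_i}=q_i^*.$$

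We show that this limit persists up to experiment $m$.

Choose $\epsilon<\min_i\tau_i^*/3$. Let $f(q)$ be a smooth nondecreasing function of $|q-q^*|^2$ that equals $|q-q^*|^2$ near $q^*$ and is constant for $|q-q^*|\ge\epsilon$. Then $|\nabla f(q)|\,|q-q^*|=O(f(q))$.

One observation changes $q_i$ by $(2a_i\cdot\Delta_i+|\Delta_i|^2)/d$. For a regular posterior, Lemma 5.3 shows that this change has second moment $o(1/d)$. By Taylor's formula, the expected change in $f$ is

$$\frac1d\sum_{i,j}\partial_if(q)\,\kappa_{ij}I_j+o(1/d). \tag{7}$$

If only the second condition in (6) fails, the expected change is $O(1/d)$, and this case has probability $o(1)$. If the first condition fails, then $\nabla f(q)=0$, and $f$ changes only when $|\Delta|=\Omega(\sqrt d)$. That event has probability $O(d^{-2})$. Thus (7) remains valid after averaging over posteriors, with its sum read as zero where $\nabla f=0$.

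Let $U_t=\mathbb Ef(q)$ in experiment $t$. Experiments $t$ and $t+1$ each add one observation to the same $m-1$ observations. Subtract the two instances of (7). Since $J$ is locally Lipschitz and $\lambda=J(1-q^*)$,

$$|U_{t+1}-U_t|\le O(1/d)\,\mathbb E\big[|\nabla f(q)|\,|q-q^*|\big]+o(1/d)\le O(1/d)\,U_t+o(1/d).$$

Here $q$ is computed from the shared observations, for which $\mathbb Ef(q)=U_t+O(1/d)$. The bound is uniform in $t$. Since $U_0\to0$ and $m=O(d)$, Grönwall's inequality gives $U_m\to0$.

So $q\to q^*$ in probability, given $m$ examples alone. The law of $q$ does not depend on which solution was chosen, so the solution is unique. The least mean squared error is $1-\mathbb Eq_i$. It tends to $\tau_i^*$ because $q_i$ is bounded in $L^2$. The last assertion of Lemma 5.3 gives the limiting risk. ∎

**Proof of Corollary 4.4:** By Lemma 5.2 and Cauchy–Schwarz, $J_i(\tau)\ge J_i(1,\dots,1)\ge4b_i^2$. Hence $s:=\max_i\sqrt{\tau_i^*}\to0$ as $\alpha\to\infty$, and (3) gives

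$$\alpha\sum_i\tau_i^*J_i(\tau^*)\to c.$$

For each facet $F$ between two cells, let $\nu_F$ be its unit normal and $|F|$ its Gaussian surface measure. Put $s_F^2=\sum_i\nu_{F,i}^2\tau_i^*$ and $W=\sum_F|F|s_F$. Every output changes across some facet, so $W=\Theta(s)$.

The quantities $R(\tau^*)$ and $\sum_i\tau_i^*J_i(\tau^*)$ are the expectations of

$$1-\max_yp_y(\hat g)\qquad\text{and}\qquad\sum_yp_y(\hat g)\,\big|\mathbb E[\xi\mid\hat g,y]\big|^2.$$

Both integrands are at most $c$. Except with probability $O(s^2\log^2(1/s))$, at most one facet hyperplane lies within distance $s\log(1/s)$ of $\hat g$. The noise exceeds this distance with probability smaller than any power of $s$.

Outside the exceptional set, and up to $o(s)$, the integrands therefore vanish away from the facets. At signed distance $s_Fz$ from $F$, they equal $\Phi(-|z|)$ and $\omega(z)$. Integrating across the facets gives

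$$R(\tau^*)=W\sqrt{2/\pi}+o(s),\qquad\sum_i\tau_i^*J_i(\tau^*)=W\!\int\omega+o(s).$$

Dividing proves the claim. ∎

## 6 Bounds

We now compare the schemes, first in high dimension and then at finite size.

**Proof of Theorem 4.3:** Put $P_i=1/\tau_i^*$. By (3) and Lemma 5.1,

$$P_i\le1+4\alpha b_i'\sqrt{P_i}\le1+P_i/4+16(\alpha b_i')^2.$$

With (1), this yields

$$1/\tau_i^*\le2+K\alpha^2Lb_i^2.$$

Let $\Gamma_k=\max(1,\max_i\tau_i/\tau_i^*)$ after round $k$. The first round gives $1/\tau_i=1+4\beta b_i^2$. The same $b_i^2$ appears in both expressions, so

$$\Gamma_1\le\max(2,\ K\alpha^2L/\beta).$$

In each later round, Lemma 5.2 gives

$$\frac1{\tau_i'}\ge1+\frac{\beta J_i(\tau^*)}{\Gamma_k}\ge\min\Big(1,\frac\beta{\alpha\Gamma_k}\Big)\frac1{\tau_i^*}.$$

Thus $\Gamma_{k+1}\le\max(1,\Gamma_k\alpha/\beta)$. Since $\beta\ge\alpha$,

$$\Gamma_r\le\max\big(2,\ K\alpha L(\alpha/\beta)^r\big)=2.$$

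It remains to compare the risks. The function $s\mapsto1-\prod_i(1-s\tau_i)^{k_i}$ is concave on $[0,1]$ and vanishes at 0. So (2) gives

$$D(\sqrt{1-\tau})\le D(1-\tau)\le2D(1-\tau/2)\le2D(1-\tau^*).$$

In the noisy score model at $\tau^*$, two draws of $g$ that are independent given $\hat g$ have correlations $1-\tau^*$. For independent copies $Y,Y'$ and any fixed $y'$,

$$\mathbb E\ell(Y,Y')=2\,\mathbb E|\Psi(Y)-\mathbb E\Psi(Y)|^2\le2\,\mathbb E\ell(Y,y'). \tag{8}$$

Hence $D(1-\tau^*)\le2R(\tau^*)$, and Lemma 3.1 completes the proof. ∎

**Proof of Theorem 4.1:** Draw $w'$ from the posterior given the $m$ examples, conditionally independently of $w$. Put $\rho_i=w_i\cdot w_i'$. Applying (8) given the examples and the test input yields

$$R_m^*\ge\tfrac12\,\mathbb ED(\rho).$$

*Every classifier remains uncertain.* Fix $i$ and $0<\sigma_i\le1/2$. Reveal $w_{-i}$, together with a uniformly random unit vector $u$ satisfying $u\cdot w_i=\sqrt{1-\sigma_i^2}$. Given these,

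$$w_i=\sqrt{1-\sigma_i^2}\,u+\sigma_i\nu,$$

where $\nu$ is uniform on the unit sphere of $u^\perp$.

Apply Lemma 5.1 with $\hat g_i=\sqrt{1-\sigma_i^2}\,u\cdot x_i$. The inputs are independent of $\nu$, so the conditional mutual information between $\nu$ and the examples is at most $Kmb_i'\sigma_i$. Choose

$$\sigma_i=\min\Big(\frac12,\ \frac{d-1}{8Kmb_i'}\Big),$$

so that this information is at most $(d-1)/8$.

A fixed estimate is within $\sigma_i/4$ of $w_i$ only for a set of $\nu$ of diameter at most $1/2$. A cap of angle $\psi\le\pi/2$ on this sphere has measure at most $\frac12\sin^{d-2}\psi$, so that set has measure at most $2^{-(d-1)}$. For every $d\ge2$, the binary divergence satisfies

$$\mathrm{kl}\big(\tfrac34\,\big\|\,2^{-(d-1)}\big)>(d-1)/8.$$

By data processing, no estimate is within $\sigma_i/4$ of $w_i$ with probability $3/4$ or more.

Apply this to the estimate $\operatorname{sign}(u\cdot w_i')\,w_i'$, and put $t_i=\sigma_i^2/32$. The estimate succeeds whenever $|\rho_i|>1-t_i$. Hence the event $E_i=\{|\rho_i|\le1-t_i\}$ has probability at least $1/4$.

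*The uncertainties accumulate.* The events $E_i$ may be dependent. For each $k\ne0$, concavity gives

$$1-\prod_i\rho_i^{k_i}\ \ge\ 1-e^{-\sum_ik_it_i\mathbb 1_{E_i}}\ \ge\ \frac{\sum_ik_it_i\mathbb 1_{E_i}}{k\cdot t}\,(1-e^{-k\cdot t}).$$

The right side is linear in the indicators. Taking expectations in (2),

$$R_m^*\ge\frac1{16}\sum_kW_k\min(1,k\cdot t). \tag{9}$$

*Local learning matches this.* The averaging rule has $\mathbb E\hat w_i=b_iw_i$ and $\mathbb E|\hat w_i-b_iw_i|^2\le d/(4n)$. Moreover,

$$\Big|\frac{\hat w_i}{|\hat w_i|}-w_i\Big|\le\frac{2|\hat w_i-b_iw_i|}{b_i}.$$

So its correlation $\hat\rho_i$ with $w_i$ satisfies

$$\mathbb E(1-\hat\rho_i)\le\min\Big(2,\frac1{2\alpha^2Lb_i^2}\Big)\le Kt_i,$$

where the last step uses (1) and the choice of $\sigma_i$. For correlations in $[-1,1]$,

$$1-\prod_i\hat\rho_i^{k_i}\le\min\Big(2,\sum_ik_i(1-\hat\rho_i)\Big).$$

By Jensen's inequality, the risk $\mathbb ED(\hat\rho)$ is at most $K\sum_kW_k\min(1,k\cdot t)$. Comparing with (9) proves the theorem. ∎

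**Proof of Proposition 4.5:** The label is determined by the sign of $g_1+g_2$. Give the first learner these sums and the norm $|w_2|$. If $X$ is its input matrix, the posterior of $w_1$ is Gaussian with covariance

$$\frac1d\Big(I+\frac{X^\top X}{d|w_2|^2}\Big)^{-1}.$$

This matrix has norm at most $1/d$. By the inequality between harmonic and arithmetic means, its trace is at least $1/(1+\beta)-o(1)$ in probability.

The part of $w_1$ orthogonal to $u_1$ thus has squared length at least $1/(1+\beta)-o(1)$, with probability tending to 1. On a fresh input, it contributes Gaussian noise independent of both learned scores. The variance of $g_1+g_2$ tends to 2. So the best prediction of its sign errs with probability at least

$$\frac1\pi\arcsin\frac1{\sqrt{2+2\beta}}-o(1).\qquad∎$$

## 7 Conclusion

We compared independent and joint training under every output constraint. Measured in examples per feature, L+I needs at most the square of what the best joint learner needs, up to a logarithm and a constant factor in risk. Some constraints force the square. In high dimension, $r$ rounds reduce the exponent to $1+1/r$, and equations (3) give the optimal curve exactly.

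The results assume independent Gaussian inputs and a separate weight vector for each output. They do not cover data filtered to control local separability, as in the experiments of Punyakanok *et al.*, and our local rule is averaging rather than the Perceptron. We have not shown that the logarithm is necessary, or that the exponent $1+1/r$ is optimal for $r\ge2$.

## References

[Amari, 1993] S. Amari. A universal theorem on learning curves. *Neural Networks*, 6, 1993.

[Aubin *et al.*, 2018] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborová. The committee machine: Computational to statistical gaps in learning a two-layers neural network. In *NeurIPS*, 2018.

[Barbier *et al.*, 2019] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 116, 2019.

[Barbier *et al.*, 2022] J. Barbier, D. Panchenko, and M. Sáenz. Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. *Information and Inference*, 11, 2022.

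[Bradley and Guestrin, 2012] J. Bradley and C. Guestrin. Sample complexity of composite likelihood. In *AISTATS*, 2012.

[Brillinger, 1982] D. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.

[Chatterjee, 2014] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[Chen and Eldan, 2022] Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. In *FOCS*, 2022.

[Cornacchia *et al.*, 2022] E. Cornacchia, F. Mignacco, R. Veiga, C. Gerbelot, B. Loureiro, and L. Zdeborová. Learning curves for the multi-class teacher-student perceptron. arXiv:2203.12094, 2022.

[Cortes *et al.*, 2016] C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang. Structured prediction theory based on factor graph complexity. In *NIPS*, 2016.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

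[Kinouchi and Caticha, 1992] O. Kinouchi and N. Caticha. Optimal generalization in perceptrons. *Journal of Physics A*, 25, 1992.

[Koehler *et al.*, 2023] F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. In *ICLR*, 2023.

[Ledoux, 2001] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[Liang and Jordan, 2008] P. Liang and M. Jordan. An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. In *ICML*, 2008.

[Opper and Haussler, 1991] M. Opper and D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Physical Review Letters*, 66, 1991.

[Prékopa, 1973] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

[Punyakanok *et al.*, 2005] V. Punyakanok, D. Roth, W. Yih, and D. Zimak. Learning and inference over constrained output. In *IJCAI*, 2005.

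[Reeves and Pfister, 2019] G. Reeves and H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory*, 65, 2019.

[Samdani and Roth, 2012] R. Samdani and D. Roth. Efficient decomposed learning for structured prediction. In *ICML*, 2012.

[Sontag *et al.*, 2010] D. Sontag, O. Meshi, T. Jaakkola, and A. Globerson. More data means less inference: A pseudo-max approach to structured learning. In *NIPS*, 2010.

[Wang *et al.*, 2023] K. Wang, H. He, T. Nguyen, P. Kumar, and D. Roth. On regularization and inference with label constraints. In *ICML*, 2023.
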